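\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def \bel {\mathrm{bel}}
\def \lev {\mathrm{lev}}
\def \E {\mathbb{E}}

\newcounter{remark}
\newenvironment{remark}
{\begin{quote}\textsc{Remark} \stepcounter{remark} \arabic{remark}:}
{\end{quote}}
\newcounter{example}
\newenvironment{example}
{\begin{quote}\textsc{Example} \stepcounter{example} \arabic{example}:}
{\end{quote}}
\newenvironment{proof}{\medskip\noindent \bf Proof: \rm}{\hspace*{\fill}
$\blacksquare$ \par\medskip}

\begin{document}

\title{An almost polynomial bound for M\"obius inversion on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite lattice, the mass allocation of a belief function and its
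decomposition into simple support functions are given by formulas whose
coefficients are values of the M\"obius function. How large these values can be
is an old problem of Lov\'asz and Stanley. Lattices with $N$ elements are known
where they reach $N^{2-o(1)}$, while the published upper bounds we know of are
quasi-polynomial at best. We prove that on every lattice with $N$ elements they
are at most $N^{(\log\log N)^{1/2+o(1)}}$ in absolute value. A bound of the same
form follows for the amplification of errors when masses are recovered from
degrees of belief. Whether the exponent can be made constant remains open.
\end{abstract}

\section{Introduction}
In the theory of Dempster \cite{dem67} and Shafer \cite{sha76}, a body of
evidence has several equivalent descriptions: a mass allocation, a belief
function, a commonality function and, when the whole frame has positive mass, a
family of weights attached to simple support functions. Following Barth\'elemy
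\cite{bar00}, Grabisch \cite{gra09} showed that these descriptions, and the
formulas linking them, are still available when the events form an arbitrary
finite lattice $L$. It suffices to replace the alternating signs of the classical
formulas by the M\"obius function $\mu$ of $L$.

This replacement is harmless algebraically, but it may not be so numerically. If
$\mu$ takes huge values, then two belief functions which are practically
indistinguishable can have quite different masses. On general posets, $\mu$ can
indeed be exponential in the number of elements. One would like to know how much
protection the lattice structure gives, that is, how large $|\mu|$ can be on a
lattice with $N$ elements.

This question is posed in the exercises of Stanley's book \cite[Ch.~3]{sta}, where
it is credited to Lov\'asz. Lattices of subspaces give $N^{2-o(1)}$, and Stanley
suggests that the exponent $2$ may be the right one. Ziegler \cite{zie91} solved
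the problem for bounded posets, and obtained a subexponential bound for lattices.
The short inclusion--exclusion formulas of Goaoc, Matou\v{s}ek, Pat\'ak,
Safernov\'a and Tancer \cite{gmpst} yield $N^{O(\log^2N)}$. Meshulam \cite{mes08}
proved that the proper part of a lattice has no homology in dimensions above
$\log_2N-2$, from which $N^{O(\log N)}$ follows by counting chains. We know of no
better published bound valid for all lattices.

Our main result (Theorem~\ref{th:main}) is that, for some absolute constant $C$ and
all large $N$, every lattice with at most $N$ elements satisfies
\[
|\mu(x,y)|\leq N^{C\sqrt{\log\log N}\,(\log\log\log N)^3},\quad\forall x,y\in L.
\]
No distributivity, modularity, rank function or shellability is assumed. We do not
obtain a polynomial bound, so the problem is not completely settled. The theorem
implies that each of the following is at most $N^{(\log\log N)^{1/2+o(1)}}$.
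\begin{itemize}
\item The factor by which a uniform error on a belief or commonality function can
  be amplified in the mass allocation.
\item The factor by which an error on the logarithms of the commonalities can be
  amplified in the logarithms of the weights, for belief functions giving positive
  mass to the top element.
\item The number of terms, counted with multiplicity, which survive cancellation in
  the inclusion--exclusion formula of a family of sets having $N$ distinct
  intersections.
\end{itemize}

The proof has three steps. Call an interval heavy, informally, if its M\"obius
number is not much smaller than that of $L$. First, either there are many heavy
intervals $[\bot,y]$, or the number of generators of the lattice can be cut down
sharply at little cost. Second, many distinct tops of heavy intervals force many
distinct bottoms, even if these bottoms are required to have a trivial meet with an
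element $z$ lying below the tops. This is the core of the paper. Third, the element
$z$ lets us count the new bottoms without repetition, so that the construction can
be iterated until it would produce more elements than $L$ has.

Section~\ref{sec:back} fixes the notation. Sections~\ref{sec:red},
\ref{sec:trans} and \ref{sec:main} carry out the three steps, and
Section~\ref{sec:bel} returns to belief functions. All lattices are finite, and
$\log$ is the natural logarithm.

\section{Background}
\label{sec:back}
\subsection{Lattices}
The least and greatest elements of a lattice $K$ are written $\bot$ and $\top$. Its
sets of join-irreducible and meet-irreducible elements are $\mathcal J(K)$ and
$\mathcal M(K)$; the first does not contain $\bot$ and the second does not contain
$\top$. We put $\eta(x):=\{j\in\mathcal J(K)\mid j\leq x\}$. Then
$x=\bigvee\eta(x)$, and $x\wedge z=\bot$ if and only if
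$\eta(x)\cap\eta(z)=\emptyset$. Dually, $x$ is the meet of the meet-irreducible
elements above it.

By a \emph{$\wedge$-sublattice} of $K$ we mean a subset which is closed under
$\wedge$ and has a greatest element. It is a lattice with the same meets as $K$,
though its joins may differ. An interval $[p,y]$ is a $\wedge$-sublattice, and
\begin{equation}\label{eq:int}
|\mathcal M([p,y])|\leq|\mathcal M(K)|,
\end{equation}
because each of its elements other than $y$ is a meet of elements $y\wedge c$ with
$c\in\mathcal M(K)$, $c\geq p$.

\subsection{The M\"obius function}
For a statement $\mathcal S$, we let $[\mathcal S]$ be $1$ if it is true and $0$
otherwise. The \emph{M\"obius function} $\mu=\mu_K$ (Rota \cite{rot64}) vanishes at
$(x,y)$ unless $x\leq y$, and satisfies
\begin{equation}\label{eq:mu}
\sum_{p\geq x}\mu(p,y)=[x=y]=\sum_{p\leq y}\mu(x,p),\quad\forall x,y\in K.
\end{equation}
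The \emph{M\"obius number} of $K$ is $\mu(K):=\mu_K(\bot,\top)$. For $x\leq y$ we
have $\mu_K(x,y)=\mu([x,y])$.

\begin{example}
The lattice of subspaces of a $d$-dimensional space over a field with $\kappa$
elements has M\"obius number $\pm\kappa^{d(d-1)/2}$. For fixed $d$, its number of
elements is of order $\kappa^{\lfloor d^2/4\rfloor}$. This gives the lower bound
$N^{2-o(1)}$.
\end{example}

We need two sieve identities. They are variants of the classical theorems of
Weisner \cite{wei35} and Rota \cite{rot64}.

\begin{lemma}\label{lem:sieve}
Let $K$ be a lattice.
\begin{itemize}
\item[(i)] For $R,T\subseteq\mathcal J(K)$ and $y\in K$,
\[
\sum_{p\,:\,R\subseteq\eta(p),\ T\cap\eta(p)=\emptyset}\mu(p,y)
=\sum_{A\subseteq T}(-1)^{|A|}\Big[\bigvee(R\cup A)=y\Big].
\]
\item[(ii)] Let $b\in K$ and $T\subseteq K$, and let $\sigma$ be the sum of
$\mu(\bot,y)$ over the elements $y\leq b$ which lie below no element of $T$. If
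$\sigma\neq0$, then $\sigma=\mu(K')$ for a $\wedge$-sublattice $K'$ with least
element $\bot$ and $|\mathcal M(K')|\leq|T|$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $[T\cap\eta(p)=\emptyset]=\sum_{A\subseteq T}(-1)^{|A|}[A\subseteq\eta(p)]$
and use (\ref{eq:mu}).

(ii) In the same way,
\[
\sigma=\sum_{A\subseteq T}(-1)^{|A|}\Big[b\wedge\bigwedge A=\bot\Big].
\]
Let $K':=\{b\wedge\bigwedge A\mid A\subseteq T\}$. Its meet-irreducible elements are
among the $b\wedge c$, $c\in T$. Since $\sigma\neq0$, we have $\bot\in K'$, and $b$
lies below no element of $T$. It is the only element of $K'$ with this property.
The same computation, made in $K'$, therefore shows that the displayed sum equals
$\mu_{K'}(\bot,b)$.
\end{proof}

\subsection{Belief functions and their decomposition}
We follow \cite{gra09}. A \emph{mass allocation} on a lattice $L$ is a nonnegative
function $m$ of total sum $1$ with $m(\bot)=0$. Its \emph{belief function} and
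\emph{commonality function} are $\bel(x):=\sum_{y\leq x}m(y)$ and
$q(x):=\sum_{y\geq x}m(y)$. By (\ref{eq:mu}),
\begin{equation}\label{eq:inv}
m(y)=\sum_{x\leq y}\mu(x,y)\bel(x)=\sum_{x\geq y}\mu(y,x)q(x).
\end{equation}
If $m(\top)>0$, then $\bel$ is the unnormalized Dempster combination of simple
support functions focused on the elements $y\neq\top$, with \emph{weights}
\begin{equation}\label{eq:w}
w_y=\prod_{x\geq y}q(x)^{-\mu(y,x)},
\end{equation}
which may exceed $1$ \cite[Th.~1]{gra09}.

\section{Reduction of the number of generators}
\label{sec:red}
From now on, $N\geq3$ is an upper bound on the size of the lattices considered, and
\begin{equation}\label{eq:const}
\Lambda:=\lceil\log_2\log N\rceil+1,\qquad D:=\lceil\log_2(20\Lambda)\rceil,\qquad
\varepsilon:=\frac1{1200D^3}.
\end{equation}
Thus $\Lambda\geq2$ and $D\geq6$. We measure sets on a doubly logarithmic scale.

\begin{definition}
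Let $u\geq1$ and $i^*:=\lceil\log_2u\rceil+3$. Put $n_0:=0$,
$n_i:=3u\exp(2^{i-1})$ for $1\leq i<i^*$, and $n_{i^*}:=\infty$. The \emph{level}
$\lev_u(S)$ of a finite set $S$ is the least $i$ such that $|S|\leq n_i$.
\end{definition}
Whatever the value of $u$, a set with at most $N$ elements has level at most
$\Lambda$.

A \emph{gauge} on a real vector space is a nonnegative, even, subadditive function
$\|\cdot\|$ which vanishes at $0$. For a function $\nu$ on $2^S$ with values in such
a space, and for disjoint $B,T\subseteq S$, we put
\[
\nu[B,T]:=\sum_{B\subseteq P\subseteq S\setminus T}\nu(P).
\]
The next proof combines deletion and contraction with a greedy choice of frequent
elements. Greedy arguments of this kind are well known, see Kleitman and Winston
\cite{kw82} and, for sparse polynomials, Knop, Lovett, McGuire and Yuan \cite{klmy}.

\begin{lemma}\label{lem:red}
Let $u\geq1$ and $S\neq\emptyset$. Assume that $\|\nu(\emptyset)\|=1$ and
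$\sum_{P\subseteq S}\|\nu(P)\|^{1/15}\leq e^u$. Then there are disjoint
$B,T\subseteq S$ such that
\[
\lev_u(T)<\lev_u(S)\quad\text{and}\quad\|\nu[B,T]\|\geq e^{-12u}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal U:=\{P\mid\|\nu(P)\|\geq e^{-15u}\}$. The assumption gives
\begin{equation}\label{eq:tail}
|\mathcal U|\leq e^{2u},\qquad\sum_{P\notin\mathcal U}\|\nu(P)\|\leq e^{-13u}.
\end{equation}
Let $i:=\lev_u(S)\geq1$. We construct a list of at most $e^{11u}$ pairs $(B,T)$, each
with $\lev_u(T)<i$, such that
\begin{equation}\label{eq:list}
1\leq\sum_{(B,T)}\big(\|\nu[B,T]\|+e^{-13u}\big).
\end{equation}
This suffices, since $e^{-11u}-e^{-13u}\geq e^{-12u}$.

If $i=1$, take all pairs $(B,\emptyset)$. There are at most $2^{3eu}\leq e^{11u}$ of
them, and $\nu(\emptyset)=\sum_B(-1)^{|B|}\nu[B,\emptyset]$.

If $i=i^*$, form $T$ by picking one element in each nonempty member of $\mathcal U$.
Then $|T|\leq e^{2u}\leq n_{i^*-1}$, and by (\ref{eq:tail}) the single pair
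$(\emptyset,T)$ satisfies (\ref{eq:list}).

Otherwise put $\lambda:=2^{i-2}$, so that $1\leq\lambda\leq2u$ and
$|S|\leq3ue^{2\lambda}$. We build a tree whose nodes are triples $(B,T,A)$ of disjoint
subsets of $S$, with root $(\emptyset,\emptyset,S)$. The value of a node is
$\|\nu[B,T\cup A]\|$. Its survivors are the sets $P\in\mathcal U$ which contain $B$,
avoid $T$ and meet $A$. A node without survivors is a leaf. At any other node, pick
$a\in A$.
\begin{itemize}
\item If $a$ belongs to at least a fraction $e^{-\lambda}$ of the survivors, the node
  has the single child $(B,T\cup\{a\},A\setminus\{a\})$.
\item If not, it has the two children $(B,T,A\setminus\{a\})$ and
  $(B\cup\{a\},T,A\setminus\{a\})$.
\end{itemize}
The value of a node is at most the sum of the values of its children. The root has
value $1$, and by (\ref{eq:tail}) a leaf has value at most $\|\nu[B,T]\|+e^{-13u}$.
Hence the leaves satisfy (\ref{eq:list}).

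Along a branch, no new survivor appears. Adding an element to $T$ multiplies the
number of survivors by at most $1-e^{-\lambda}$, and adding one to $B$ multiplies it
by at most $e^{-\lambda}$. Therefore at every leaf
\[
|T|\leq2ue^\lambda+1\leq n_{i-1},\qquad|B|\leq\frac{2u}\lambda+1\leq\frac{4u}\lambda.
\]
Distinct leaves have distinct sets $B$, so their number is at most
\[
e^{8u}\sum_{B\subseteq S}e^{-2\lambda|B|}\leq\exp\big(8u+|S|e^{-2\lambda}\big)\leq e^{11u}.
\]
\end{proof}

\begin{proposition}\label{prop:tops}
Let $u\geq2$, and let $K$ be a lattice with at least two elements and $\mu(K)\neq0$.
Then at least one of the following holds.
\begin{itemize}
\item[(i)] Some $\wedge$-sublattice $K'$, with the same least element as $K$,
  satisfies $\lev_u(\mathcal M(K'))<\lev_u(\mathcal M(K))$ and
  $|\mu(K')|\geq e^{-12u}|\mu(K)|$.
\item[(ii)] There are $g\geq0$ and $Y\subseteq K$ such that $\log|Y|\geq u/3+g/30$ and
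  $|\mu(\bot,y)|\geq e^{-g}|\mu(K)|$ for all $y\in Y$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $S:=\mathcal M(K)$. For $y\in K$, give $\nu$ the value $\mu(\bot,y)/\mu(K)$ at the
set $\{c\in S\mid c\geq y\}$, and let $\nu$ vanish elsewhere. We use the gauge
$\min(1,|\cdot|)$ on $\mathbb R$. If $\sum_P\|\nu(P)\|^{1/15}\leq e^u$, then
Lemma~\ref{lem:red}, followed by Lemma~\ref{lem:sieve}~(ii) with $b=\bigwedge B$,
gives (i).

Otherwise, let $c_1\geq c_2\geq\cdots$ be the nonzero numbers $\|\nu(P)\|$. There is
an $n$ with $nc_n^{1/30}\geq e^{u/3}$, for if not,
$\sum_nc_n^{1/15}\leq e^{2u/3}\pi^2/6\leq e^u$. Then (ii) holds with $g:=-\log c_n$ and
with the $n$ elements corresponding to $c_1,\ldots,c_n$.
\end{proof}

\begin{remark}
For $u=4\log N$, case (ii) cannot occur, and $\Lambda$ applications of (i) give
$|\mu(K)|\leq N^{48\Lambda}$. This charges a fixed power of $N$ for each level. To do
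better, we have to take $u$ much smaller than $\log N$ and make use of case (ii).
\end{remark}

\section{From tops to bottoms}
\label{sec:trans}
In this section we fix a lattice $K$ with at most $N$ elements, an element $z\in K$, a
number $H>0$, and a set $Y\subseteq K$ of $n$ elements, such that
\begin{equation}\label{eq:hyp}
\log n\geq32D^22^D,\qquad y\geq z\ \text{ and }\ |\mu(\bot,y)|\geq H\quad\forall y\in Y.
\end{equation}
The heaviness of $p\in K$ as a bottom is measured by
\[
t(p):=\min\Big(1,\ \max_{y\in Y}|\mu(p,y)|/H\Big).
\]
We shall show that the sum of $t(p)^\varepsilon$ over the elements $p$ with
$p\wedge z=\bot$ is at least $n^\varepsilon$. The parameters of the section are
\[
\delta:=\frac1{32D^2},\qquad\Gamma:=8D,\qquad u:=\frac{\delta\log n}{2^D}\geq1.
\]

\subsection{States and moves}
Write $J:=\mathcal J(K)$. For disjoint $R,T\subseteq J$ and $y\in Y$, put
\[
V_y(R,T):=\frac1H\sum_{p\,:\,R\subseteq\eta(p),\ T\cap\eta(p)=\emptyset}\mu(p,y).
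\]

\begin{definition}
A \emph{state} is a quadruple $s=(R,S,F,\omega)$, where $R,S,F$ are pairwise disjoint
subsets of $J$, and $\omega:Y\rightarrow[0,1]$ is a nonzero function such that for all
$y\in Y$,
\[
\omega(y)\leq|V_y(R,S\cup F)|,\qquad\omega(y)>0\ \Rightarrow\ F\subseteq\eta(y).
\]
Its \emph{value} is $|\omega|:=\sum_y\omega(y)$. Its \emph{region} is
$Q(s):=\{p\in K\mid R\subseteq\eta(p),\ F\cap\eta(p)=\emptyset\}$, and we put
$\psi(s):=\sum_{p\in Q(s)}t(p)^\varepsilon$.
\end{definition}
One may think of the elements of $R$ as required, of those of $F$ as excluded for good,
and of those of $S$ as excluded for the time being. The components of a state $s'$ or
$s_i$ carry the same prime or index.

\begin{lemma}\label{lem:state}
Let $s$ be a state.
\begin{itemize}
\item[(i)] If $|\omega|>1$, then $S\neq\emptyset$.
\item[(ii)] $\psi(s)\geq(|\omega|/n)^\varepsilon>0$.
\end{itemize}
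\end{lemma}
\begin{proof}
(i) Assume $S=\emptyset$ and $\omega(y)>0$. By Lemma~\ref{lem:sieve}~(i),
$y=\bigvee(R\cup A)$ for some $A\subseteq F$. Since $F\subseteq\eta(y)$, it follows that
$y=\bigvee(R\cup F)$. Thus $\omega$ is supported by one element, and $|\omega|\leq1$.

(ii) For every $y$, we have
$\omega(y)\leq\sum_{p\in Q(s)}t(p)\leq\psi(s)^{1/\varepsilon}$.
\end{proof}

Part (i) is the reason for treating many tops at once. However large $F$ becomes, its
join with $R$ can be equal to only one of them.

For a state $s$ and $R\subseteq W\subseteq R\cup S$, we put
\[
V^s_y(W):=V_y\big(W,(S\setminus W)\cup F\big).
\]
This is the sum of $\mu(p,y)/H$ over the elements $p$ with
$\eta(p)\cap(R\cup S\cup F)=W$.

\begin{definition}
A state $s'$ \emph{refines} $s$ if
\[
R\subseteq R',\qquad F\subseteq F',\qquad R'\cup S'\cup F'\subseteq R\cup S\cup F,
\qquad\omega'\leq\omega.
\]
A \emph{move} from $s$ is a pair $(s',W)$, where $s'$ refines $s$,
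$R'\subseteq W\subseteq R\cup S$, and $\omega'(y)\leq|V_y^s(W)|$ for all $y\in Y$. The
\emph{box} of the move is $\mathcal B:=\{X\mid R'\subseteq X\subseteq W\}$.
\end{definition}
Refinement is transitive, and it implies $S'\subseteq S$ and $Q(s')\subseteq Q(s)$. The
pair $(s,R)$ is always a move from $s$, which we call \emph{trivial}. Since $\mu(p,y)$
vanishes unless $p\leq y$, every move satisfies
\begin{equation}\label{eq:below}
\omega'(y)>0\ \Rightarrow\ W\subseteq\eta(y).
\end{equation}

For $0<\alpha<1$ and $s'$ refining $s$, we define the \emph{merit}
\[
G_\alpha(s,s'):=\Big(\frac{|\omega'|}{|\omega|}\Big)^{\alpha}
\Big(\frac{\psi(s)}{\psi(s')}\Big)^{\Gamma}
\exp\Big(2u\big(\lev_u(S)-\lev_u(S')\big)\Big).
\]
The first factor is at most $1$ and the two others are at least $1$. Merit is
multiplicative along successive refinements.

\begin{definition}
A state $s$ is \emph{$(\alpha,a)$-spreading} if there is a random move $(s',W)$ from $s$,
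taking finitely many values, whose box $\mathcal B$ satisfies
\[
\E\bigg(\frac{[X\in\mathcal B]}{G_\alpha(s,s')}\bigg)\leq e^{-a},\quad\forall X\subseteq J.
\]
\end{definition}
A single move of merit at least $e^a$ is enough for this. So are many moves of smaller
merit, provided their boxes overlap little.

\subsection{Composition of moves}
The first lemma turns a move from a refinement of $s$ into a move from $s$ itself.

\begin{lemma}\label{lem:lift}
Assume that the state $s$ is not $(\alpha,a)$-spreading.
\begin{itemize}
\item[(i)] For $R\subseteq W\subseteq R\cup S$, let
  $c(W):=\sum_y\min(\omega(y),|V^s_y(W)|)/|\omega|$. Then $\sum_Wc(W)^\alpha<e^a$.
\item[(ii)] Let $s_1$ refine $s$, and let $(s_2,W_2)$ be a move from $s_1$, with box
  $\mathcal B_2$. There is a move $(s_3,W_3)$ from $s$, with box $\mathcal B_3$, such
  that $s_3=(R_2,S_2,F_2,\omega_3)$, $\omega_3\leq\omega_2$, and
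\begin{gather}
\frac{|\omega_2|}{|\omega|}\leq e^a\Big(\frac{|\omega_3|}{|\omega|}\Big)^{1-\alpha},
\label{eq:lift1}\\
X\in\mathcal B_3\ \Rightarrow\ X\cap(R_1\cup S_1\cup F_1)\in\mathcal B_2.\label{eq:lift2}
\end{gather}
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $c(W)>0$, let $\omega'(y):=\min(\omega(y),|V_y^s(W)|)$. The state
$(W,S\setminus W,F,\omega')$ and the set $W$ form a move, with box $\{W\}$ and merit at
least $c(W)^\alpha$. Choose $W$ with probability proportional to $c(W)^\alpha$. For every
$X$, the expectation in the definition of spreading is then at most
$1/\sum_Wc(W)^\alpha$. This number must exceed $e^{-a}$.

(ii) Let $\mathcal W$ be the family of sets $W$ with $R\subseteq W\subseteq R\cup S$ and
$W\cap(R_1\cup S_1\cup F_1)=W_2$. Sorting the elements $p$ according to
$\eta(p)\cap(R\cup S\cup F)$, we get
\[
V_y^{s_1}(W_2)=\sum_{W\in\mathcal W}V^s_y(W).
\]
Put $\omega_W(y):=\min(\omega_2(y),|V^s_y(W)|)$. Then
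$\omega_2\leq\sum_{W\in\mathcal W}\omega_W$, and $|\omega_W|/|\omega|\leq c(W)$. Let
$W_3\in\mathcal W$ maximize $|\omega_W|$, and let $\omega_3:=\omega_{W_3}$, which is not
zero. We obtain
\[
\frac{|\omega_2|}{|\omega|}\leq\Big(\frac{|\omega_3|}{|\omega|}\Big)^{1-\alpha}
\sum_{W\in\mathcal W}c(W)^\alpha,
\]
and (\ref{eq:lift1}) follows from (i). Finally,
$R_2\subseteq W_2=W_3\cap(R_1\cup S_1\cup F_1)$. This shows that $(s_3,W_3)$ is a move from
$s$ and that (\ref{eq:lift2}) holds.
\end{proof}

We now show that the parameter $a$ can be almost doubled, at a very small loss in
$\alpha$, by making two moves in succession. The danger is that the second move forgets
the first, so that one set $X$ lies in the final boxes of many different first moves. In
that case $X$ can be used to separate the regions of these first moves, and this gives a
move of large merit. For $\ell=0,\ldots,D$, put
\[
\alpha_\ell:=\frac{2D-\ell}{8D^2},\qquad a_\ell:=\Big(\frac2{1+1/D}\Big)^{\ell}u,\qquad
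b_\ell:=\frac{2^\ell u}\delta.
\]

\begin{lemma}\label{lem:double}
For $\ell=0,\ldots,D$, every state of value at least $e^{b_\ell}$ is
$(\alpha_\ell,a_\ell)$-spreading.
\end{lemma}
\begin{proof}
We use induction on $\ell$. Let $s$ be a counterexample for $\ell=0$. By
Lemma~\ref{lem:state}~(i), $S\neq\emptyset$. Consider on $\mathbb R^Y$ the gauge
$\|f\|:=\sum_y\min(\omega(y),|f(y)|)/|\omega|$, and let
$\nu(P):=(V_y^s(R\cup P))_{y\in Y}$ for $P\subseteq S$. Then $\|\nu(\emptyset)\|=1$ and
$\|\nu(P)\|=c(R\cup P)\leq1$. Since $\alpha_0\leq1/15$, Lemma~\ref{lem:lift}~(i) shows that
Lemma~\ref{lem:red} applies. With the sets $B,T$ which it provides, define
\[
s_1:=(R\cup B,T,F,\omega_1),\qquad
\omega_1(y):=\min\big(\omega(y),|V_y(R\cup B,T\cup F)|\big).
\]
This state refines $s$, and $|\omega_1|\geq e^{-12u}|\omega|$. Apply
Lemma~\ref{lem:lift}~(ii) to the trivial move from $s_1$. As $\lev_u(T)<\lev_u(S)$, the
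resulting move from $s$ has merit at least
\[
\exp\Big(2u-\frac{13u\,\alpha_0}{1-\alpha_0}\Big)\geq e^u,
\]
a contradiction.

Assume now the statement for some $\ell<D$. Write $\alpha,a$ for $\alpha_\ell,a_\ell$ and
$\alpha',a'$ for $\alpha_{\ell+1},a_{\ell+1}$. We have $\alpha-\alpha'=4\delta$ and
$\alpha\leq1/(4D)$, whence
\begin{equation}\label{eq:par}
\alpha(1-\alpha')\geq\alpha'+2\delta,\qquad\alpha'\leq\delta\Gamma,\qquad
\Big(1+\alpha+\frac1\Gamma\Big)a'\leq2a.
\end{equation}
Suppose that $s$ has value at least $e^{b_{\ell+1}}$ and is not $(\alpha',a')$-spreading. We
define a random move from $s$ as follows.
\begin{itemize}
\item Draw a move $(s_1,W_1)$ from $s$, as given by the induction hypothesis.
\item If $|\omega_1|\geq e^{b_\ell}$, draw a move $(s_2,W_2)$ from $s_1$, as given by the
  induction hypothesis. Otherwise, let $(s_2,W_2)$ be the trivial move from $s_1$.
\item Apply Lemma~\ref{lem:lift}~(ii), with parameters $\alpha',a'$, to obtain a move
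  $(s_3,W_3)$ from $s$.
\end{itemize}
Let $\mathcal B_1,\mathcal B_2,\mathcal B_3$ be the three boxes. Put
$r_i:=|\omega_i|/|\omega|$, $G':=G_\alpha(s,s_1)$ and $G'':=G_\alpha(s_1,s_2)$. Then
$r_3\leq r_2\leq r_1\leq1$, and by (\ref{eq:lift1}) and (\ref{eq:par}),
\begin{equation}\label{eq:merit}
\frac1{G_{\alpha'}(s,s_3)}=\frac{r_2^{\alpha}}{r_3^{\alpha'}G'G''}
\leq\frac{e^{\alpha a'}\,r_3^{2\delta}}{G'G''}.
\end{equation}

Fix $X\subseteq J$. Conditionally on the first move, we have
\begin{equation}\label{eq:second}
\E\bigg(\frac{[X\in\mathcal B_3]\,r_3^\delta}{G''}\ \bigg|\ s_1,W_1\bigg)\leq e^{-a}.
\end{equation}
If $|\omega_1|\geq e^{b_\ell}$, this follows from (\ref{eq:lift2}) and the choice of the
second move. If not, then $G''=1$ and
$r_3^\delta\leq e^{\delta(b_\ell-b_{\ell+1})}=e^{-2^\ell u}\leq e^{-a}$.

Let $\mathcal C$ be the family of values taken by $W_1\cap X$ on the outcomes where
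$X\in\mathcal B_3$. For $C\in\mathcal C$, let $\rho(C)$ be the largest value of $r_3$ on the
outcomes where $X\in\mathcal B_3$ and $W_1\cap X=C$. We claim that
\begin{equation}\label{eq:claim}
\sum_{C\in\mathcal C}\rho(C)^\delta\leq e^{a'/\Gamma}.
\end{equation}
For each $C\in\mathcal C$, take an outcome attaining $\rho(C)$ and form
\[
s_C:=\big(W_1,\ S\setminus(W_1\cup X),\ F\cup(X\setminus W_1),\ \omega_3\big).
\]
Let us check that this is a state. Since $X\subseteq W_3\subseteq R\cup S$ and
$R\subseteq W_1$, the second and third sets form a partition of $(S\setminus W_1)\cup F$.
We have $\omega_3(y)\leq\omega_1(y)\leq|V^s_y(W_1)|$. If $\omega_3(y)>0$, then
$F\subseteq\eta(y)$, and also $X\subseteq W_3\subseteq\eta(y)$ by (\ref{eq:below}). So $s_C$
is a state, and $(s_C,W_1)$ is a move from $s$.

As $s$ is not $(\alpha',a')$-spreading, this move has merit less than $e^{a'}$. Using
$\alpha'\leq\delta\Gamma$, we get
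\[
\Big(\rho(C)^\delta\,\frac{\psi(s)}{\psi(s_C)}\Big)^{\Gamma}\leq G_{\alpha'}(s,s_C)<e^{a'},
\]
that is, $\rho(C)^\delta<e^{a'/\Gamma}\psi(s_C)/\psi(s)$. Every $p\in Q(s_C)$ satisfies
$\eta(p)\cap X=C$. Hence the regions $Q(s_C)$ are pairwise disjoint subsets of $Q(s)$, and
summing over $C$ proves (\ref{eq:claim}).

If $X\in\mathcal B_3$, then $R_1\subseteq R_3\subseteq X$, so that
$W_1\cap X\in\mathcal B_1$. Combining (\ref{eq:merit}), (\ref{eq:second}), the choice of the
first move, (\ref{eq:claim}) and (\ref{eq:par}), we find
\begin{align*}
\E\bigg(\frac{[X\in\mathcal B_3]}{G_{\alpha'}(s,s_3)}\bigg)
&\leq e^{\alpha a'}\sum_{C\in\mathcal C}\rho(C)^\delta\,
\E\bigg(\frac{[C\in\mathcal B_1]}{G'}\cdot\frac{[X\in\mathcal B_3]\,r_3^\delta}{G''}\bigg)\\
&\leq e^{\alpha a'}\,e^{a'/\Gamma}\,e^{-2a}\ \leq\ e^{-a'}.
\end{align*}
The random move $(s_3,W_3)$ does not depend on $X$. So $s$ is $(\alpha',a')$-spreading after
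all, a contradiction.
\end{proof}

\begin{theorem}\label{th:transfer}
Let $K$ be a lattice with at most $N$ elements, and let $z$, $H$ and $Y$ satisfy
(\ref{eq:hyp}). Then
\[
\sum_{p\,:\,p\wedge z=\bot}t(p)^\varepsilon\geq|Y|^\varepsilon.
\]
\end{theorem}
\begin{proof}
Call $\Psi$ the left-hand side. By (\ref{eq:hyp}),
$s:=(\emptyset,J\setminus\eta(z),\eta(z),1)$ is a state. Its value is $n=e^{b_D}$, and
$\psi(s)=\Psi$. Let $(s',W)$ be the random move given by Lemma~\ref{lem:double} for
$\ell=D$, and put $r:=|\omega'|/n$.

Here $R\cup S\cup F=J$. As $\omega'\neq0$, we must have $W=\eta(p)$ for an element $p$ with
$p\wedge z=\bot$, and then $V^s_y(W)=\mu(p,y)/H$. Hence $r\leq t(p)$. By
Lemma~\ref{lem:state}~(ii), and since $\alpha_D-\varepsilon\Gamma\geq\varepsilon$,
\[
G_{\alpha_D}(s,s')\leq r^{\alpha_D-\varepsilon\Gamma}\,\Psi^\Gamma e^{2u\Lambda}
\leq t(p)^\varepsilon\,\Psi^\Gamma e^{2u\Lambda}.
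\]
The set $W$ always belongs to the box. Taking $X=\eta(p)$ in the definition of spreading, we
see that the probability of $W=\eta(p)$ is at most
$t(p)^\varepsilon\Psi^\Gamma e^{2u\Lambda-a_D}$. Summing over $p$ gives
$\Psi^{\Gamma+1}\geq e^{a_D-2u\Lambda}$. Now $a_D\geq2^Du/e$ and $2\Lambda\leq2^D/10$, so
\[
a_D-2u\Lambda\geq\frac{2^Du}4=\frac{\log n}{128D^2}.
\]
Since $128D^2(\Gamma+1)\leq1152D^3\leq1/\varepsilon$, we conclude that
$\Psi\geq n^\varepsilon$.
\end{proof}

\section{The bound on the M\"obius function}
\label{sec:main}
We can now prove the main result. The numbers $\Lambda$, $D$ and $\varepsilon$ are still
those of (\ref{eq:const}).

\begin{theorem}\label{th:main}
For all large enough $N$, every lattice $L$ with at most $N$ elements satisfies
\[
|\mu(x,y)|\leq N^{E(N)},\quad\forall x,y\in L,
\]
where
\[
E(N):=\frac{344\,\lceil\sqrt\Lambda\,\rceil}\varepsilon
=O\Big(\sqrt{\log\log N}\,(\log\log\log N)^3\Big).
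\]
\end{theorem}
\begin{proof}
Intervals are lattices, so it is enough to bound $|\mu(L)|$. Put
\[
k:=\lceil\sqrt\Lambda\,\rceil,\qquad\theta:=\frac{120k}\varepsilon,\qquad
u:=\frac{8\log N}{k\varepsilon},\qquad\gamma:=\frac{\varepsilon u}7.
\]
This $u$ is unrelated to the one used inside Section~\ref{sec:trans}. Since $k\geq2$, we have
$\gamma\leq\log N<k\gamma$. As $k$ and $2^D$ are $O(\log\log N)$, we may take $N$ so large that
\begin{equation}\label{eq:large}
u/6\geq32D^22^D,\qquad e^{\varepsilon u/6}\geq2e^\gamma.
\end{equation}

For a $\wedge$-sublattice $K$ of $L$, define
\[
f(K):=|\mu(K)|\exp\big(-13u\,\lev_u(\mathcal M(K))\big).
\]
Singletons have $f=1$. Let $K_0$ be a $\wedge$-sublattice which maximizes $f(K)/|K|^\theta$. We
shall prove that $f(K_0)<N^\theta$. This gives $f(L)\leq N^{2\theta}$, and therefore
\[
|\mu(L)|\leq N^{2\theta}e^{13u\Lambda}=N^{240k/\varepsilon+104\Lambda/(k\varepsilon)}
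\leq N^{344k/\varepsilon},
\]
as desired.

Assume on the contrary that $f(K_0)\geq N^\theta$. By maximality, every $\wedge$-sublattice $K$
of $K_0$ satisfies
\begin{equation}\label{eq:dense}
|K|\geq|K_0|\,\big(f(K)/f(K_0)\big)^{1/\theta}.
\end{equation}
For $x\in K_0$, let $\varphi(x)$ be the largest value of $f(K)/f(K_0)$ over the
$\wedge$-sublattices $K$ of $K_0$ whose least element is $x$. Then $0<\varphi(x)\leq1$, and
$\varphi$ equals $1$ at the least element of $K_0$.

Let $2/\theta\leq\beta\leq\varepsilon/60$ and $\beta':=\beta-2/\theta$. We claim that
\begin{equation}\label{eq:key}
\sum_{p,z\in K_0\,:\,p\wedge z=x}\varphi(p)^{\beta'}\geq e^\gamma\,|K_0|\,\varphi(x)^\beta,
\quad\forall x\in K_0.
\end{equation}
Fix $x$, let $K$ attain $\varphi(x)$, and define $\tau\geq0$ by $\varphi(x)=e^{-\theta\tau}$.
Note that $\varphi(x)^{\beta'}=e^{2\tau}\varphi(x)^\beta$.

\emph{Case $\tau\geq\gamma$.} Keep only the pairs with $p=x$ and $z\in K$. By (\ref{eq:dense})
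there are at least $|K_0|e^{-\tau}$ of them. They contribute at least
$e^{\tau}|K_0|\varphi(x)^\beta$, which proves (\ref{eq:key}).

\emph{Case $\tau<\gamma$.} Here $f(K)>N^\theta e^{-\theta\gamma}\geq1$, so $K$ is not a singleton
and $\mu(K)\neq0$. Apply Proposition~\ref{prop:tops} to $K$. Its case (i) would give
$f(K')\geq e^uf(K)$, against the choice of $K$. So there are $g\geq0$ and a set $Y\subseteq K$ of
$n$ elements such that
\begin{equation}\label{eq:Y}
\log n\geq\frac u3+\frac g{30},\qquad|\mu_K(x,y)|\geq H:=e^{-g}|\mu(K)|\quad\forall y\in Y.
\end{equation}
Put $\tau':=\tau+g/\theta$. Then $\tau'\leq u/40+g/400\leq\frac3{40}\log n$.

For $y\in Y$, the interval $[x,y]$ of $K$ satisfies $f([x,y])\geq e^{-g}f(K)$ by (\ref{eq:int}).
By (\ref{eq:dense}), it has at least $|K_0|e^{-\tau'}$ elements. For $z\in K$, let
$Y_z:=\{y\in Y\mid y\geq z\}$. We have just shown that
$\sum_{z\in K}|Y_z|\geq n|K_0|e^{-\tau'}$. Consequently, at least $\frac12|K_0|e^{-\tau'}$
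elements $z\in K$ satisfy
\[
|Y_z|\geq\tfrac12ne^{-\tau'}\geq\sqrt n.
\]

Fix such a $z$. By (\ref{eq:large}) and (\ref{eq:Y}), Theorem~\ref{th:transfer} applies to $K$,
$z$, $H$ and $Y_z$. Let $t$ be the corresponding function. If $t(p)>0$, some interval $[p,y]$ of
$K$ has M\"obius number at least $Ht(p)$ in absolute value. By (\ref{eq:int}) again,
$\varphi(p)\geq\varphi(x)e^{-g}t(p)$. Since $0\leq\beta'\leq\varepsilon$ and $t\leq1$,
\[
\sum_{p\in K\,:\,p\wedge z=x}\varphi(p)^{\beta'}
\geq\varphi(x)^{\beta'}e^{-\beta'g}\sum_{p\in K\,:\,p\wedge z=x}t(p)^\varepsilon
\geq\varphi(x)^{\beta'}e^{-\beta'g}\,n^{\varepsilon/2}.
\]
We sum over $z$ and use (\ref{eq:Y}). The left-hand side of (\ref{eq:key}) is at least
\[
\frac12\,|K_0|\,\varphi(x)^\beta
\exp\Big(\tau+\frac{\varepsilon u}6+g\Big(\frac\varepsilon{60}-\beta'-\frac1\theta\Big)\Big).
\]
The coefficient of $g$ is nonnegative, so (\ref{eq:key}) follows from (\ref{eq:large}).

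To finish, let $Z(\beta):=\sum_{x\in K_0}\varphi(x)^\beta$. Each pair $(p,z)\in K_0^2$ has exactly
one meet. Summing (\ref{eq:key}) over $x$ and dividing by $|K_0|$ therefore gives
\[
Z(\beta-2/\theta)\geq e^\gamma Z(\beta).
\]
We apply this $k$ times, starting from $\beta=\varepsilon/60=2k/\theta$, and obtain
\[
|K_0|=Z(0)\geq e^{k\gamma}Z(\varepsilon/60)\geq e^{k\gamma}>N,
\]
which is absurd.
\end{proof}

\begin{remark}
The square root comes from balancing two costs. Each of the $k$ rounds uses a new element $z$ and
lowers $\beta$ by $2/\theta$, so $\theta$ has to grow with $k$. Each of the $\Lambda$ levels costs
a multiple of $u$, which decreases like $1/k$. We have no reason to believe that the resulting
exponent is the true one, and we made no attempt to optimize the constants.
\end{remark}

\section{Consequences for belief functions}
\label{sec:bel}
We end with the three consequences announced in the introduction. Here $N$ is large enough for
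Theorem~\ref{th:main}.

\begin{corollary}\label{cor:bel}
Let $\bel,\bel'$ be belief functions on a lattice with at most $N$ elements, with masses $m,m'$ and
commonality functions $q,q'$.
\begin{itemize}
\item[(i)] We have
\[
\sum_y|m(y)-m'(y)|\leq N^{E(N)+2}\max_x|\bel(x)-\bel'(x)|,
\]
and the same holds with $q,q'$ in place of $\bel,\bel'$.
\item[(ii)] If $m(\top)>0$ and $m'(\top)>0$, the weights of the two decompositions satisfy
\[
|\log w_y-\log w'_y|\leq N^{E(N)+1}\max_x|\log q(x)-\log q'(x)|,\quad\forall y\neq\top.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} to each term of (\ref{eq:inv}), and to each term of the logarithm of
(\ref{eq:w}).
\end{proof}

\begin{remark}
Conversely, any estimate of type (i) bounds the M\"obius function. Start from a mass which is
positive on $L\setminus\{\bot\}$, and raise $\bel$ by a small $h>0$ at a single element
$x\neq\bot,\top$. The result is still a belief function, and the mass of $y$ has changed by
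$h\mu(x,y)$. The values $\mu(\bot,y)$ are then controlled by (\ref{eq:mu}). So masses can be
recovered with polynomial amplification of errors on all lattices if and only if $|\mu|$ is
polynomially bounded.
\end{remark}

\begin{corollary}
Let $A_1,\ldots,A_d$ be events having fewer than $N$ distinct intersections
$\bigcap_{i\in I}A_i$, $I\neq\emptyset$. Collect equal intersections in the inclusion--exclusion
formula for the probability of $A_1\cup\cdots\cup A_d$. Then the absolute values of the resulting
coefficients sum to at most $N^{E(N)+1}$.
\end{corollary}
\begin{proof}
Order the intersections by inclusion, and add a new greatest element $\top$, which stands for
$I=\emptyset$. This gives a lattice with at most $N$ elements. Let $c(x)$ be the sum of $(-1)^{|I|}$
over the sets $I$ whose intersection is $x$. The sum $\sum_{p\geq x}c(p)$ runs over all subsets $I$
of $\{i\mid A_i\geq x\}$, so it equals $[x=\top]$. Comparing with (\ref{eq:mu}), we get
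$c(x)=\mu(x,\top)$. The coefficient of $x\neq\top$ in the formula is $-c(x)$, and
Theorem~\ref{th:main} applies.
\end{proof}

Note that the parameter here is the number of distinct intersections. It can be much larger than the
number of regions of the Venn diagram, which is the parameter of \cite{gmpst}.

\end{document}
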